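\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\C{{\mathcal C}}
\def\V{{\mathcal V}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\a{\alpha}
\def\ga{\gamma}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Greedy expansions without a potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gradient Greedy Algorithm with prescribed coefficients $c_m$ expands the minimizer of a convex function $E$ with respect to a dictionary, using only the vector field $E'$. We ask whether this field has to be a gradient. Let the derivative of a smooth $1$-strongly convex function on a Hilbert space be perturbed by an arbitrary field with Lipschitz constant $\sin\a$. We find a critical angle $\a^*\in(\pi/4,\arctan2]$, given by an explicit scalar extremal problem. For $0<\a<\a^*$ the expansion converges to the zero of the field, for every dictionary, provided $\sum c_m=\infty$ and $c_m=o(m^{-1/2-\a/\pi})$. Here $o$ cannot be replaced by $O$. For $\a>\a^*$ no sequence of coefficients guarantees convergence. With a weakness parameter $t<1$, no sequence guarantees convergence for any $\a>0$.
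\end{abstract}

\section{Introduction}

This paper continues the study of greedy expansions in convex optimization begun by Temlyakov \cite{T}. There the problem $\inf_xE(x)$ is solved by a series with respect to a dictionary: each iteration adds one term and leaves the earlier terms unchanged. One of the algorithms of \cite{T} takes its coefficients from a sequence fixed in advance and looks only at $E'$. It can therefore be run with any vector field in place of $E'$. Its analysis, however, follows the values of $E$. We ask what remains of the convergence theory when there is no potential $E$. This is the situation when a gradient is computed with a systematic error, or when the equation to be solved is not symmetric.

Let $H$ be a real Hilbert space. A dictionary is a set $\D=-\D$ in the unit ball of $H$ whose span is dense. We write $A_1(\D)$ for its closed convex hull and put $\|y\|_\D:=\sup_{g\in\D}\<y,g\>$. Throughout, $\C=\{c_m\}_{m=1}^\infty$ is a sequence in $(0,1]$, and $t\in(0,1]$. For a field $V:H\to H$ the algorithm reads as follows.

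\medskip
{\bf Gradient Greedy Algorithm (GGA($t,\C$)) for the field $V$.} Start from $G_0:=0$ and repeat two steps for $m=1,2,\dots$.

(1) Pick $\ff_m\in\D$ with $\<-V(G_{m-1}),\ff_m\>\ge t\|V(G_{m-1})\|_\D$.

(2) Put $G_m:=G_{m-1}+c_m\ff_m$.

\medskip
A realization is any infinite sequence obtained in this way. Two known results describe the case $V=E'$. The first is a special case of Theorem 3.1 of \cite{T}, and the second is from \cite{VV}.

\begin{Theorem}\label{T1.1} Let $E$ be strongly convex with $L$-Lipschitz derivative. If $\sum c_m=\infty$ and $L\sum c_m^2\le4$, then for every $t$ and $\D$ the GGA($t,\C$) converges to the minimizer of $E$.
\end{Theorem}

\begin{Theorem}\label{T1.2} For $E(x)=\frac12\|x-f\|^2$ the conditions $\sum c_m=\infty$ and $c_m=o(m^{-1/2})$ guarantee convergence. It can fail if $c_m\asymp m^{-1/2}$.
\end{Theorem}

For $0<\a<\pi/2$ let $\V(\a)$ be the class of fields
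$$
V=E'+B,
$$
where $E-\frac12\|\cdot\|^2$ is convex, $E'$ is Lipschitz with some constant, and
$$
\|B(x)-B(y)\|\le\sin\a\,\|x-y\|.
$$
Such a field is Lipschitz and strongly monotone:
\begin{equation}\label{mon}
\<V(x)-V(y),x-y\>\ge(1-\sin\a)\|x-y\|^2.
\end{equation}
Hence it has a unique zero, which we denote by $f$.

The algorithm does not change when $V$ is multiplied by a positive number. If $V$ is $\mu$-strongly monotone and $L$-Lipschitz, then $\mu L^{-2}V-I$ has Lipschitz constant at most $(1-\mu^2/L^2)^{1/2}$. So every such field is covered, with $\cos\a=\mu/L$. An example is $V(x)=x+Sx-y$ with $S^*=-S$ and $\|S\|\le\tan\a$.

Our answer involves the following constant. Call a finite sum
\begin{equation}\label{psi}
\psi(\zeta)=-a\zeta^2+b\zeta+k+\sum_l\nu_l(1-e^{v_l\zeta})
\end{equation}
{\it admissible} if
\begin{equation}\label{adm}
a,k>0,\quad\nu_l\ge0,\quad v_l\in\R,\quad b\ge a+k+\sum_l\nu_l|e^{v_l}-1|.
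\end{equation}
Define the {\it critical angle} $\a^*$ by
$$
\sin\a^*:=\sup_{\psi\ \text{admissible}}\ \inf_{\omega\in\R}\frac{\re\psi(i\omega)}{|\psi(i\omega)|}.
$$
We show that $\pi/4<\a^*\le\arctan2$. For the sequences $\C_s:=\{m^{-s}\}$, $s\ge0$, our results take the following form.

\begin{Theorem}\label{T1.3} Let $0<\a<\pi/2$, $\a\ne\a^*$. All realizations of the GGA($t,\C_s$) converge to $f$, for all $H$, $\D$ and $V\in\V(\a)$, if and only if
$$
t=1,\qquad\a<\a^*,\qquad\frac12+\frac\a\pi<s\le1.
$$
\end{Theorem}

The condition $s\le1$ is obviously necessary. The rest follows from Theorems \ref{T3.1} and \ref{T4.1}--\ref{T4.3}, which treat more general sequences. Section 5 gives the exact order of the error for $s$ close to the threshold. We do not settle the case $\a=\a^*$, and we know no closed form for $\a^*$. Our examples for $\a>\a^*$ use nonlinear fields, so the critical angle of the subclass of affine fields may be larger.

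We comment on related work. The lack of an energy for greedy methods in nonsymmetric problems was pointed out in \cite{LLM}, Section 4.3.2. In \cite{CEL} convergence is proved after symmetrization of the equation. It is also proved there, in finite dimension, for a method that treats a small part of the bilinear form explicitly. Theorem \ref{T3.1} needs no symmetrization, holds in infinite dimension, and covers the example above whenever $\|S\|\le1$. For the Frank--Wolfe method, which rescales the earlier terms and stays in a compact set, all vanishing nonsummable steps work for all monotone $C^1$ fields in finite dimension \cite{H}; see also \cite{Ha}. A difference between $t=1$ and $t<1$ was found in \cite{OTVV} for expansions in an orthonormal basis with specially constructed coefficients.

The proof of convergence uses $\|V(G_m)\|_\D$ in place of the missing potential. The analogous quantity is a Lyapunov function for continuous best response dynamics \cite{HS}. In the time variable $\log(M+c_1+\dots+c_m)$ the inequalities provided by the greedy step become translation invariant, and admissible functions are the symbols of their positive combinations. This is a version of the multiplier method of control theory \cite{ZF}, combined with a convexity inequality of the type in \cite{CC}. As in \cite{LT} and \cite{KS}, our bad dictionaries are read off from a self-similar trajectory.

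\section{The critical angle}

In this section we estimate $\a^*$ and prepare the symbols needed in Section 3.

\begin{Lemma}\label{L2.1} We have $\pi/4<\a^*\le\arctan2$.
\end{Lemma}
\begin{proof} The function $\psi_0(\zeta):=-\zeta^2+2\zeta+1$ is admissible, and $\re\psi_0(i\omega)-|\im\psi_0(i\omega)|=(1-|\omega|)^2$. The function $1-e^{-\pi\zeta}+\zeta$ equals $2\pm i$ at $\zeta=\pm i$. Adding a small positive multiple of it to $\psi_0$ gives an admissible $\psi$ with $\re\psi(i\omega)-|\im\psi(i\omega)|\ge c(1+\omega^2)$, $c>0$. Thus $\a^*>\pi/4$.

For the upper bound we show that $\re\psi(2i)\le2\im\psi(2i)$ for every admissible $\psi$. By (\ref{adm}) it suffices to check that
$$
1-\cos2v+2\sin2v\le4|e^v-1|.
$$
For $v\ge0$ the left side is at most $2v^2+4v$. For $v=-h<0$ it equals $2\sin h(\sin h-2\cos h)$, which is nonpositive for $h\le1$. For $1\le h\le1.7$ it is at most $2+2(3.4-\pi)<4(1-e^{-1})$. For $h\ge1.7$ it is at most $1+\sqrt5<4(1-e^{-1.7})$.
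\end{proof}

From now on
$$
\kappa:=\sin\a,\qquad\ga:=\frac{2\a}\pi,\qquad s_\a:=\frac{1+\ga}2=\frac12+\frac\a\pi,\qquad\Theta(z):=\re z-\kappa|z|.
$$
The function $\Theta$ is concave, positively homogeneous and $2$-Lipschitz on $\mathbb C$. It is positive exactly in the sector $|\arg z|<\pi/2-\a$.

\begin{Lemma}\label{L2.2} Let $\a<\a^*$ and $d\in[0,1]$. There is an admissible $\psi$ such that $\psi(2d)>0$ and $\Theta(\psi(d+i\omega))>0$ for all $\omega\in\R$.
\end{Lemma}
\begin{proof} Recall that $\tan\a<2$. For $d\ge1/2$ take $\psi_0$. Indeed, $\psi_0(2d)\ge1$, $\re\psi_0(d+i\omega)\ge7/4+\omega^2$ and $|\im\psi_0(d+i\omega)|\le|\omega|$.

Let $d<1/2$. An admissible function is concave on $\R$ and positive at $0$ and $1$, so the condition at $2d$ is automatic. Take an admissible $\psi$ with $\Theta(\psi(i\omega))>0$ for all $\omega$.

We first remove the terms with $v_l=-h\in(-1,0)$. To remove one, add to $\psi$ the function $\nu_l\Delta$, where
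$$
\Delta(\zeta):=-(h+1-e^{-h})\zeta^2+h\zeta-(1-e^{-h\zeta}).
$$
This preserves (\ref{adm}). Put $y=h\omega$. Since $h+1-e^{-h}\ge3h^2/2$, we have $\re\Delta(i\omega)\ge y^2$, while $|\im\Delta(i\omega)|=|y-\sin y|\le y^2/2$. So $\Theta(\Delta(i\omega))\ge0$. We may thus assume that $v_l+v_l^2\ge0$ for all $l$.

Let $\tilde\psi(\zeta)$ be the mean of $\psi(\zeta-d+i\xi)$ over a centered Gaussian variable $\xi$ of variance $2d$. By concavity, $\Theta(\tilde\psi(d+i\omega))>0$. Put $\chi_l:=e^{-d(v_l+v_l^2)}\le1$ and $r_l:=|e^{v_l}-1|$. Then $\tilde\psi$ has the form (\ref{psi}) with the same $a$ and $v_l$, and with
$$
\tilde\nu_l=\nu_l\chi_l,\quad\tilde b=b+2ad,\quad\tilde k=k-bd+a(2d-d^2)+\sum\nu_l(1-\chi_l).
$$
By (\ref{adm}),
$$
k':=\tilde b-a-\sum\tilde\nu_lr_l\ge k+2ad+\sum\nu_l(1-\chi_l)r_l>0,
$$
$$
k'-\tilde k\ge\sum\nu_l\big(dr_l-(1-\chi_l)(1-r_l)\big).
$$
Each term of the last sum is nonnegative. This is clear if $r_l\ge1$. Otherwise use $1-\chi_l\le d(v_l+v_l^2)$ and $(v_l+v_l^2)(1-r_l)\le r_l$. The latter inequality follows from $r_l\ge v_l$ when $v_l\ge0$, and from $h^2-h\le e^h-1$ when $v_l=-h\le-1$. Therefore $\tilde\psi+k'-\tilde k$ is the required admissible function.
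\end{proof}

The second order term of $\psi$ is too singular for a polygonal trajectory, so we lower its order to $1+\ga$. For $\Omega\ge8$ put
$$
n(h):=\frac{\Omega^{1-\ga}}{\Gamma(1-\ga)}h^{-1-\ga}e^{-\Omega h},\qquad q(\zeta):=\int_0^\infty(e^{\zeta h}-1)n(h)\,dh.
$$
With $\psi$ from Lemma \ref{L2.2} and $b':=b+a(q(1)-1)$, define
$$
\Psi(\zeta):=-a\zeta q(\zeta)+b'\zeta+k+\sum\nu_l(1-e^{v_l\zeta}).
$$

\begin{Lemma}\label{L2.3} For large $\Omega$ we have $\Psi(2d)>0$, and there is $\eta_0>0$ such that
\begin{equation}\label{sector}
\Theta(\Psi(d+i\omega))\ge\eta_0(1+|\omega|),\qquad\omega\in\R.
\end{equation}
Also, $|\Psi'(\zeta)|\le C(1+|\zeta|)$ for $|\re\zeta|\le3$.
\end{Lemma}
\begin{proof} We have $q(0)=0$ and $q'(\zeta)=(1-\zeta/\Omega)^{\ga-1}$. Hence $\Psi\to\psi$ locally uniformly as $\Omega\to\infty$, and $|q'|\le2$ for $\re\zeta\le3$. This gives the bound for $\Psi'$, and also
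$$
|\Psi(d+i\omega)+ai\omega q(i\omega)|\le C(1+|\omega|),
$$
with $C$ independent of $\Omega$. Next,
$$
-i\omega q(i\omega)=\omega\int_0^\omega(1-i\xi/\Omega)^{\ga-1}d\xi.
$$
The argument of the integrand is less than $(1-\ga)\pi/2=\pi/2-\a$ in absolute value. So, for any fixed $\omega_0$, all $|\omega|\ge\omega_0$ and large $\Omega$,
$$
\Theta(-i\omega q(i\omega))\ge|\omega|\int_0^{\omega_0}\Theta\big((1-i\xi/\Omega)^{\ga-1}\big)d\xi\ge\tfrac12(1-\kappa)\omega_0|\omega|.
$$
Choosing $\omega_0$ large we get (\ref{sector}) for $|\omega|\ge\omega_0$. For $|\omega|\le\omega_0$, and at the point $2d$, we use $\Psi\to\psi$.
\end{proof}

\section{Convergence of the GGA($1,\C$)}

In this section $0<\a<\a^*$, and $V\in\V(\a)$ has Lipschitz constant $L$. Changing the two parts of $V$ by opposite constants, we write
$$
W(x):=V(f+x)=F'(x)+x+B(x).
$$
Here $F$ is convex, $F(0)=0$, $F'(0)=B(0)=0$, and $B$ is $\kappa$-Lipschitz. In particular, $F\ge0$. We fix $d\in[0,1]$ and the corresponding $\Psi$. Positive constants $c,C$ depend only on $\a,d,L$.

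A {\it path} is a Lipschitz map $\R\to H$ that vanishes near $-\infty$ and is constant near $+\infty$. For $U\in\R$ and $0<\eta\le1/2$ put
$$
w(u):=\frac{e^{-2du}}{\cosh^2\eta(u-U)},\qquad Qz(u):=\int_0^\infty(z(u)-z(u-h))n(h)\,dh.
$$
Note that $|w'|\le3w$. For paths $x,y$ define
\begin{equation}\label{form}
\cE(y,x):=\int_\R\Big[a\<Q(wy),x'\>+w\big\<y,\,b'x'+kx+\sum\nu_l(x-x(\cdot+v_l))\big\>\Big]du.
\end{equation}
The first lemma does not involve the algorithm.

\begin{Lemma}\label{L3.1} There is $\eta=\eta(\a,d)\in(0,1/2]$ such that for every $U$ and every path $x$
$$
\cE(W(x),x)\ge\frac{\eta_0}4\int_\R w\|x\|^2du.
$$
\end{Lemma}
\begin{proof} We derive two relations, (\ref{breg}) and (\ref{four}), for smooth paths. They extend to all paths by mollification. For smooth $x$ we have $\cE(y,x)=\int w\<y,\Psi(\partial)x\>$, where
\begin{align*}
\Psi(\partial)x(u):={}&-a\int_0^\infty(x'(u+h)-x'(u))n(h)\,dh\\
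&+b'x'(u)+kx(u)+\sum\nu_l(x(u)-x(u+v_l)).
\end{align*}
The integral here equals $\int_0^\infty(x(u+h)-x(u)-hx'(u))|n'(h)|\,dh$. Let $\Pi$ be the sum of the measure $a|n'(v)|dv$ on $(0,\infty)$ and the masses $\nu_l$ at the points $v_l$. Put $D_F(y,x):=F(y)-F(x)-\<F'(x),y-x\>$. Subtracting $\Psi(\partial)(F\circ x)$ from $\<F'(x),\Psi(\partial)x\>$ and integrating against $w$, we get
\begin{equation}\label{breg}
\begin{split}
\cE(F'(x),x)={}&\int\big[w^*F(x)+kwD_F(0,x)\big]du\\
&+\iint w(u)D_F(x(u+v),x(u))\,\Pi(dv)\,du,
\end{split}
\end{equation}
where $w^*:=-aQ(w')-b'w'+kw+\sum\nu_l(w-w(\cdot-v_l))$. The integrals converge because $\ga<1$ and $\Omega\ge8$.

For $j=0,1,2$ the ratio $w^{(j)}(u-h)/w(u)$ is bounded by $Ce^{3|h|}$. As $\eta\to0$ it tends to $(-2d)^je^{2dh}$, uniformly in $u$ and $U$. Hence $w^*/w\to\Psi(2d)>0$ uniformly, and $w^*\ge0$ for small $\eta$. Then (\ref{breg}) gives $\cE(F'(x),x)\ge0$.

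Identity (\ref{breg}) also holds with $\frac12\|\cdot\|^2$ in place of $F$. For the path $y:=B(x)/\kappa$ we have $\|y(u)\|\le\|x(u)\|$ and $\|y(u+v)-y(u)\|\le\|x(u+v)-x(u)\|$. Thus $\cE(y,y)\le\cE(x,x)$, and
\begin{equation}\label{three}
\cE(W(x),x)\ge\tfrac12\cE(x,x)+\tfrac12\cE(y,y)+\kappa\cE(y,x).
\end{equation}

Now let $x,y$ be any smooth paths. Let $\hat x$ denote the unitary Fourier transform of $\sqrt w\,x$, and put $[x]^2:=\int(1+|\omega|)\|\hat x\|^2d\omega$. The function $w^{-1/2}$ is a sum of two exponentials, with exponents $d\pm\eta$. Therefore
$$
\cE(y,x)=\sum_\pm\int\<\theta_\pm\sqrt w\,y,\ \Psi(d\pm\eta+\partial)(\sqrt w\,x)\>\,du,
$$
where $\theta_\pm:=\frac12(1\pm\tanh\eta(u-U))$. Multiplication by $\theta_\pm$ is bounded on $L_2$ and on the Sobolev space $W_2^1$ by absolute constants. By interpolation it is bounded on $W_2^{1/2}$. Since $\theta_++\theta_-=1$, the bound for $\Psi'$ gives
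\begin{equation}\label{four}
\Big|\cE(y,x)-\re\int\Psi(d+i\omega)\<\hat x,\hat y\>\,d\omega\Big|\le C\eta[x][y],
\end{equation}
with $C=C(\a,d)$. By (\ref{four}) and (\ref{sector}) the right side of (\ref{three}) is at least $(\eta_0/2-C\eta)([x]^2+[y]^2)$. It remains to take $\eta$ small.
\end{proof}

We fix this $\eta$ and consider a realization of the GGA($1,\C$) with $\sum c_m=\infty$. Let $\e\in[0,1]$, $M\ge1$ and $f^\e$ satisfy
$$
\|f-f^\e\|\le\e,\qquad f^\e/M\in A_1(\D).
$$
Put $\sigma_m:=M+c_1+\dots+c_m$ and $u_m:=\log\sigma_m$. For $u_{m-1}\le u<u_m$ define
$$
x(u):=G_{m-1}+(e^u-\sigma_{m-1})\ff_m-f,\qquad r(u):=c_m^{1-\ga}e^{(1+\ga)u}.
$$
Let $x=0$ on $(-\infty,u_0-1]$, and let $x$ be affine on $[u_0-1,u_0]$. Put $R:=1+\sum_l|v_l|$. Constants $C_M$ may depend on $M$ as well as on $\a,d,L$.

\begin{Lemma}\label{L3.2} Suppose that $\|x(u)\|=o(e^{(d+\eta)u})$ as $u\to\infty$. Then for $U\ge u_0+R$
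$$
\|x(U)\|^2\le C\int_{u_0}^\infty e^{2d(U-u)-2\eta|U-u|}(r(u)+\e^2)\,du+C_Me^{2(d-\eta)U}.
$$
\end{Lemma}
\begin{proof} Write $z:=W(x)$ and $\lambda:=\|z\|_\D$. For $u,u'\ge u_0$ the definition of $x$ gives
\begin{equation}\label{g1}
|\<z(u),x(u)-x(u')\>|\le\lambda(u)|e^u-e^{u'}|,
\end{equation}
\begin{equation}\label{g2}
\<z(u),x(u)\>\le\lambda(u)e^u+L\e\|x(u)\|.
\end{equation}
Let $u_{m-1}<u<u_m$ and $u\ge u_0+R$. Then $x'(u)=e^u\ff_m$. The function $\cN(y):=\|y\|_\D+\<y,\ff_m\>$ is nonnegative and $2$-Lipschitz. By the greedy step it vanishes at $z(u_{m-1})$. Hence
\begin{equation}\label{g3}
\cN(z(u))\le2Lc_m,\qquad\<z(u),x'(u)\>\le-e^u\lambda(u)+2Lr(u).
\end{equation}
Further,
$$
\<Q(wz)(u),\ff_m\>+Q(w\lambda)(u)=\int_0^\infty\big[w(u)\cN(z(u))-w(u-h)\cN(z(u-h))\big]n(h)\,dh.
$$
The bracket is at most $2Lc_mw(u)$ for all $h$. For $h\le1$ it is also at most $Che^uw(u)$, by the Lipschitz bounds for $w$, $\cN$ and $z$. So the integral is at most
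$$
Cw(u)\int_0^\infty\min(c_m,he^u)h^{-1-\ga}dh\le Cw(u)c_m^{1-\ga}e^{\ga u}.
$$
Thus
\begin{equation}\label{g4}
\<Q(wz),x'\>\le-e^uQ(w\lambda)+Cwr.
\end{equation}

Take $T\ge U$ and apply Lemma \ref{L3.1} to the path $x_T(u):=x(\min(u,T))$. By (\ref{adm}) we have $b'-k-\sum\nu_l|e^{v_l}-1|\ge aq(1)$. Hence, by (\ref{g1})--(\ref{g4}), on $[u_0+R,T]$ the integrand of $\cE(W(x_T),x_T)$ in (\ref{form}) is at most
$$
-aY+Cw(r+\e\|x\|),\qquad Y:=e^u\big(Q(w\lambda)+q(1)w\lambda\big).
$$
With $\ell:=e^uw\lambda\ge0$ we have $Y(u)=\int_0^\infty(\ell(u)-\ell(u-h))e^hn(h)\,dh$. Therefore
$$
\int_{-\infty}^TY\,du=\int_0^\infty\ell(T-h)\int_h^\infty e^vn(v)\,dv\,dh\ge cw(T)\Lambda(T),
$$
where
$$
\Lambda(T):=e^T\int_0^1\lambda(T-h)h^{-\ga}dh.
$$
Both $Y$ and the integrand of $\cE$ vanish for $u<u_0-1$. On $[u_0-1,u_0+R]$ both are bounded by $C_Mw(u_0)$. For $u>T$ we have $x_T'=0$ and $w(u)\le4w(T)e^{-2\eta(u-T)}$. We collect these estimates and absorb the term $C\e\|x\|$ by means of $C\e\|x\|\le\eta_0\|x\|^2/8+C'\e^2$. This gives
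\begin{equation}\label{main}
\int_{u_0}^Tw\|x\|^2+w(T)\Lambda(T)\le J+Cw(T)\Big(\|x(T)\|^2+\int_{T-R}^T\|x\|^2\Big),
\end{equation}
where $J:=C\int_{u_0}^\infty w(r+\e^2)+C_Mw(u_0)$.

Let $T\to\infty$. By the growth assumption, $\int_{u_0}^\infty w\|x\|^2\le J$. Using this and (\ref{main}) with $T=U$, we find
\begin{equation}\label{loc}
\int_{U-R}^U\|x\|^2\le\frac{CJ}{w(U)},\qquad\Lambda(U)\le\frac{CJ}{w(U)}+C\|x(U)\|^2.
\end{equation}

We pass to a pointwise bound by Campanato's dyadic argument. By (\ref{mon}) and (\ref{g1}), for $u,u'\in[U-1,U]$,
$$
(1-\kappa)\|x(u)-x(u')\|^2\le e^U(\lambda(u)+\lambda(u'))|u-u'|.
$$
Let $\tau\in(0,1]$, $\tau_j:=2^{-j}\tau$, and let $\bar x_j$ be the mean of $x$ over $[U-\tau_j,U]$. The mean of $e^U\lambda$ over this interval is at most $\tau_j^{\ga-1}\Lambda(U)$. Hence $\|\bar x_j-\bar x_{j+1}\|^2\le C\tau_j^\ga\Lambda(U)$. Since $\bar x_j\to x(U)$, summation gives
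$$
\|x(U)\|^2\le C\tau^\ga\Lambda(U)+\frac2\tau\int_{U-\tau}^U\|x\|^2.
$$
Substituting (\ref{loc}) and fixing a small $\tau$, we obtain $\|x(U)\|^2\le CJ/w(U)$. Finally, $w(u)/w(U)\le4e^{2d(U-u)-2\eta|U-u|}$.
\end{proof}

\begin{Theorem}\label{T3.1} Let $0<\a<\a^*$ and $V\in\V(\a)$. Assume that
$$
\sum_{m=1}^\infty c_m=\infty,\qquad c_m=o(m^{-1/2-\a/\pi}).
$$
Then for every dictionary and every realization of the GGA($1,\C$) we have $\|G_m-f\|\to0$.
\end{Theorem}
\begin{proof} Fix $\e\in(0,1]$ and choose $f^\e$ and $M$ as above. We have $\sigma_m=o(m^{(1-\ga)/2})$. So $c_m^{1-\ga}\sigma_m^{1+\ga}\to0$, and $r(u)\to0$.

Let $d$ be the infimum of all $\delta\ge0$ for which $\|x(u)\|=O(e^{\delta u})$. Since $\|x(u)\|\le e^u+1$ for $u\ge u_0$, we have $d\in[0,1]$. Lemma \ref{L3.2} applies with this $d$ and gives
$$
\|x(U)\|^2=O\big(Ue^{2\max(d-\eta,0)U}\big).
$$
Thus $d\le\max(d-\eta,0)$, which means that $d=0$. The lemma now reads
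\begin{equation}\label{final}
\|x(U)\|^2\le C\int_{u_0}^\infty e^{-2\eta|U-u|}(r(u)+\e^2)\,du+C_Me^{-2\eta U},
\end{equation}
with $\eta=\eta(\a,0)$ and $C=C(\a,L)$. Hence $\limsup\|G_m-f\|^2\le C\e^2$, and $\e$ is arbitrary.
\end{proof}

The greedy step was used only to get (\ref{g3}). So Theorem \ref{T3.1} remains true if this step is performed with an additive error $O(c_m)$, and such a choice of $\ff_m$ always exists.

\section{Divergence of the GGA($t,\C$)}

All our examples come from one construction. Let $W\in\V(\a)$, $W(0)=0$. A curve $X:\R\to H$ of constant positive norm is an {\it orbit of $W$ with profile $p$} if $p$ is continuous, $|p|\le1$, and for all $u,v$
$$
\<W(X(u)),X(u+v)\>=K(v):=-\int_{-\infty}^vp(y)e^y\,dy.
$$

\begin{Lemma}\label{L4.1} Let $\beta\in(0,1]$ and $N\ge0$. Suppose that $W\in\V(\a)$ has an orbit with $\|X(u+h)-X(u)\|\le C_0h^\beta$ for $h>0$, and with $p(v)\ge t-Nv$ for small $v\ge0$. Then there are $M,c>0$ with the following property. Let $1\le m_0\le\infty$, let $\C$ be nonincreasing in case $N>0$, and let
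$$
\Delta:=\inf_{1\le j\le m_0}c_j^{1-\beta}(1+c_1+\dots+c_{j-1})^\beta>0.
$$
Then there are a Hilbert space, a field $V\in\V(\a)$, a dictionary containing $f/M$, and a realization of the GGA($t,\C$) with
$$
\|G_m-f\|\ge c\Delta,\qquad m\le m_0.
$$
If $t=1$ and $N>0$, the greedy choices at these steps are unique.
\end{Lemma}
\begin{proof} Choose $\sigma_0\ge\max(1,N)$ so large that $p(v)\ge t-Nv$ on $[0,1/\sigma_0]$ and $p\ge0$ on $[-1/\sigma_0,0]$. Put $\sigma_j:=\sigma_{j-1}+c_j$. On $H\oplus\ell_2$ consider the field $\tilde W:=W\oplus I\in\V(\a)$. With $e_0,e_1,\dots$ the standard basis of $\ell_2$, define
$$
x_j:=X(\log\sigma_j)+\frac{\sqrt Nc_{j+1}}{\sigma_j}e_j,\qquad g_0:=\frac{x_0}{2\sigma_0},\qquad g_j:=\frac{x_j-x_{j-1}}{c_j}.
$$
For $i\ge0$ and $j\ge1$,
$$
-\sigma_i\<\tilde W(x_i),g_j\>=\frac1{c_j}\int_{\sigma_{j-1}}^{\sigma_j}p\Big(\log\frac\sigma{\sigma_i}\Big)d\sigma+\frac{Nc_{i+1}^2}{c_j\sigma_i}(\delta_{j,i+1}-\delta_{j,i}).
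$$
For $j=i+1$ this is at least $t+Nc_{i+1}/(2\sigma_i)$. For $j=i$ the first term lies in $[0,1]$ and the second in $[-1,0]$. For the remaining $j\ge1$ the expression lies in $[-1,1]$. Since $|K(v)|\le e^v$, we also have
$$
\sigma_i|\<\tilde W(x_i),g_0\>|\le(\sigma_0+N/\sigma_0)/(2\sigma_0)\le1.
$$
So at $x_i$ the element $g_{i+1}$ is a greedy choice with weakness $t$ among all $\pm g_j$. It is the only one if $t=1$ and $N>0$.

For $j\ge1$ we have $\|g_j\|\le C_0c_j^{\beta-1}\sigma_{j-1}^{-\beta}+2\sqrt N$. Also $\|g_0\|\le\|X(0)\|+\sqrt N$ and $\Delta\le1$. Hence $\|\theta g_j\|\le1$ for $0\le j\le m_0$, where $\theta$ is a small constant multiple of $\Delta$. Let $\D:=\{\pm\theta g_j\}_{0\le j\le m_0}$, let $H_0$ be its closed span, and let $P_0$ be the orthogonal projection onto $H_0$. The field
$$
V(G):=\theta P_0\tilde W(x_0+G/\theta),\qquad G\in H_0,
$$
belongs to $\V(\a)$. Its zero is $f=-\theta x_0$, and $f/(2\sigma_0)\in\D$. The points $G_m=\theta(x_m-x_0)$, $m\le m_0$, are produced by the algorithm, and $\|G_m-f\|\ge\theta\|X(0)\|$.
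\end{proof}

Linear fields are obtained from functions of the form
\begin{equation}\label{spec}
K(v)=\int_\R\cos(\omega v+\vartheta(\omega))\,\varrho(d\omega),\qquad|\vartheta|\le\a,
\end{equation}
where $\varrho\ne0$ is a finite positive measure. Regard the complex space $L_2(\varrho/\cos\vartheta)$ as a real Hilbert space. Let $X(u)$ be the function $e^{i\omega u}$, and let $W$ be multiplication by $e^{-i\vartheta}\cos\vartheta$. Then $\|W-I\|\le\sin\a$, $\<WX(u),X(u+v)\>=K(v)$, and
\begin{equation}\label{inc}
\|X(u+h)-X(u)\|^2\le\frac2{\cos\a}\int(1-\cos\omega h)\,\varrho(d\omega).
\end{equation}
In particular, $X$ is Lipschitz if $\varrho$ has a finite second moment. For such $W$, Lemma \ref{L4.1} produces a field
\begin{equation}\label{lin}
V(x)=(I+B)(x-f),\qquad B\ \text{linear},\quad\|B\|\le\sin\a.
\end{equation}

The next theorem shows that $o$ cannot be replaced by $O$ in Theorem \ref{T3.1}.

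\begin{Theorem}\label{T4.1} Let $0<\a<\pi/2$, and let $\C$ be nonincreasing with $\inf_mm^{1/2+\a/\pi}c_m>0$. There are a field (\ref{lin}) and a dictionary containing a multiple of $f$ for which the GGA($1,\C$) has exactly one realization, and $\inf_m\|G_m-f\|>0$.
\end{Theorem}
\begin{proof} Let $g(h):=8^\ga h^{\ga-1}e^{-4h}/\Gamma(\ga)$, so that $\int_0^\infty e^{-4h}g(h)dh=1$. Put
$$
K(v):=\frac14\int_0^\infty e^{-4|v+h|}g(h)\,dh=\frac{8^\ga}\pi\int_\R\frac{\cos(\omega v+\ga\arctan(\omega/4))}{(16+\omega^2)^{1+\ga/2}}\,d\omega.
$$
This is a $C^1$ function of the form (\ref{spec}), and $K(-\infty)=0$. By (\ref{inc}), $\|X(u+h)-X(u)\|^2\le Ch^{1+\ga}$.

Let $p(v):=-e^{-v}K'(v)$. For $v\ge0$ we have $p(v)=e^{-5v}\ge1-5v$. For $y>0$,
$$
p(-y)=e^y\int_0^\infty e^{-4h}g(y+h)\,dh-\frac{e^{-3y}(8y)^\ga}{\Gamma(1+\ga)}.
$$
The first term lies in $[0,1]$, because $g(y+h)\le e^{-4y}g(h)$. The subtracted term is at most $(8\ga/(3e))^\ga/\Gamma(1+\ga)$. This is less than $1$, since $8<3e$ and, by logarithmic convexity of $\Gamma$,
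$$
1=\Gamma(1)\le\Gamma(\ga)^\ga\Gamma(1+\ga)^{1-\ga}=\ga^{-\ga}\Gamma(1+\ga).
$$
Thus $|p|\le1$. We apply Lemma \ref{L4.1} with $t=1$, $N=5$, $\beta=s_\a$ and $m_0=\infty$. By monotonicity $1+c_1+\dots+c_{j-1}\ge jc_j$, so
\begin{equation}\label{Delta}
\Delta\ge\inf_{j\le m_0}j^{s_\a}c_j>0.
\end{equation}
\end{proof}

Theorem \ref{T1.1} holds for every weakness parameter. An arbitrarily small perturbation destroys this property.

\begin{Theorem}\label{T4.2} Let $0<\a<\pi/2$ and $t<1$. For every $\C$ there are a field (\ref{lin}), a dictionary containing a multiple of $f$, and a realization of the GGA($t,\C$) with $\inf_m\|G_m-f\|>0$.
\end{Theorem}
\begin{proof} Take $K$ and $p$ from the previous proof. Let $\tau_\delta$ be the triangular probability density on $[-\delta,\delta]$. Its Fourier transform is nonnegative and $O(\omega^{-2})$. So $e^{-\delta}K*\tau_\delta$ has the form (\ref{spec}) with a measure of finite second moment. It defines a Lipschitz orbit with profile
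$$
p_\delta(v)=\int p(v+h)e^{h-\delta}\tau_\delta(h)\,dh,\qquad|p_\delta|\le1.
$$
For small $\delta$ we have $p_\delta(0)>t$. Apply Lemma \ref{L4.1} with $N=0$ and $\beta=1$, in which case $\Delta=1$.
\end{proof}

Finally, we show by duality that the restriction on $\a$ in Theorem \ref{T3.1} is sharp.

\begin{Theorem}\label{T4.3} Let $\a^*<\a<\pi/2$. For every $\C$ there are $V\in\V(\a)$, a dictionary containing a multiple of $f$, and a realization of the GGA($1,\C$) with $\inf_m\|G_m-f\|>0$. For nonincreasing $\C$ the realization can be made unique.
\end{Theorem}
\begin{proof} It suffices to find $W\in\V(\a)$ with a Lipschitz orbit whose profile equals $1$ on $[0,1]$. Then Lemma \ref{L4.1} applies with $\beta=1$ and $N=0$, or with $N=1$ for nonincreasing $\C$. We write $\{v\}:=\min(v^2,1)$.

{\it Step 1: separation.} Fix $\a_1\in(\a^*,\a)$. For admissible $\psi$ the function
$$
\re\big(e^{i\a_1}\psi(i\omega)\big)/(1+\omega^2)
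$$
is continuous on the compact space $\R\cup\{\infty\}$ and positive at $\infty$. These functions form a convex cone. None of them is positive everywhere, because $\psi(-i\omega)=\overline{\psi(i\omega)}$ and $\a_1>\a^*$. By the Hahn--Banach theorem there is a nonzero positive measure against which they all have nonpositive integrals. It is not concentrated at $\infty$, and we may discard its mass there. Dividing it by $1+\omega^2$, we get a measure $\varrho$ on $\R$ with finite second moment. The $C^2$ function $K_0(v):=\int\cos(\omega v+\a_1)\varrho(d\omega)$ satisfies
$$
-aK_0''(0)+bK_0'(0)+kK_0(0)+\sum\nu_l(K_0(0)-K_0(v_l))\le0
$$
for all parameters (\ref{adm}), and by continuity also when $a$ or $k$ is zero. Taking $b=k=1$ and the other parameters zero gives $0<K_0(0)\le-K_0'(0)$. We normalize $\varrho$ so that $K_0'(0)=-1$. A single term with $\nu_1=1$, $v_1=v$, $b=|e^v-1|$ then gives
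$$
K_0(0)-K_0(v)\le|e^v-1|,\qquad v\in\R.
$$

{\it Step 2: strict inequalities.} Put
$$
\tilde K(v):=\frac{\sin\a_1}{\sin\a}\int\cos(\omega v+\a)\,\varrho(d\omega),\qquad S(v):=\int(1-\cos\omega v)\,\varrho(d\omega).
$$
The odd part of $\tilde K$ is that of $K_0$. Its even part is that of $K_0$ times $\tan\a_1/\tan\a<1$. So $\tilde K'(0)=-1$, $\tilde K(0)<1$, and
$$
\tilde K(0)-\tilde K(v)\le\min\big(|e^v-1|-cS(v),\ CS(v)^{1/2}\big),
$$
the second bound coming from the Cauchy--Schwarz inequality. As $K_0'(0)\ne0$, the measure $\varrho$ is not concentrated at $0$. Thus $S(v)\ge cv^2$ near $0$. Away from $0$ the quantity $|e^v-1|$ is bounded below. There we use the second bound if $S(v)$ is small and the first one otherwise. Hence, for some $\delta>0$,
$$
\tilde K(0)\le1-2\delta,\qquad\tilde K(0)-\tilde K(v)\le|e^v-1|-2\delta\{v\}.
$$
Let $K_1(v):=e^{-\xi v^2}\tilde K(v)$. For small $\xi>0$,
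\begin{equation}\label{K1}
K_1(0)-K_1(v)\le|e^v-1|-\delta\{v\},\qquad v\in\R.
\end{equation}
Indeed, the left side is a convex combination of $\tilde K(0)-\tilde K(v)$ and $\tilde K(0)$. This proves (\ref{K1}) when $|v|\ge1$ and $|e^v-1|\ge1-\delta$. On the remaining bounded set we use $|K_1-\tilde K|\le C\xi v^2$.

Multiplication by $e^{-\xi v^2}$ convolves the measure with a Gaussian. So $K_1$ has the form (\ref{spec}) with a finite second moment. Let $H_1$, $W_1$ and $X_1$ be the corresponding space, operator and Lipschitz curve.

{\it Step 3: the profile.} Choose $R\ge2$ with $|K_1|\le\delta$ on $[R,\infty)$. Define
$$
K^\sharp(v):=\begin{cases}1-|e^v-1|,&v\le R,\\ \min(0,\,2-2e^R+e^v),&v\ge R.\end{cases}
$$
By (\ref{K1}) and $K_1(0)\le1-2\delta$,
$$
K^\sharp(0)-K^\sharp(v)\ge K_1(0)-K_1(v)+\delta\{v\},\qquad v\in\R.
$$
Let $K(v):=\int K^\sharp(v+h)\tau(h)dh$, where $\tau\ge0$ is smooth, is supported in $(0,h_0)$ with $h_0\le1$, and satisfies $\int e^h\tau(h)dh=1$. Then $K$ is a Schwartz function, $|K'(v)|\le e^v$, and $K'(v)=-e^v$ on $[0,1]$. Also, $K\to K^\sharp$ uniformly as $h_0\to0$. We claim that for small $h_0$
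\begin{equation}\label{gap}
K(0)\ge K_1(0)+\delta,\qquad K(0)-K(v)\ge K_1(0)-K_1(v)+\tfrac\delta2\{v\}.
\end{equation}
We have $K(0)-K(v)\ge e^v-1$ for all $v\le1$. The $C^2$ function $e^v-1-K_1(0)+K_1(v)$ vanishes at $0$ together with its derivative, and it is at least $\delta v^2$ on $[0,1]$. So it is at least $\delta v^2/2$ in a two-sided neighborhood of $0$ that does not depend on $h_0$. The rest of (\ref{gap}) follows from uniform convergence.

{\it Step 4: the convex part of the field.} In $L_2(\R)$ consider the Lipschitz curves of constant norm
$$
X_2(u):=\tfrac12e^{-|\cdot-u|},\qquad Z_2(u):=(K-K'')(\cdot-u).
$$
They satisfy $\<Z_2(u),X_2(u+v)\>=K(v)$. In $H_1\oplus L_2(\R)$ put
$$
X:=X_1\oplus\e X_2,\qquad Z:=0\oplus\e^{-1}Z_2,\qquad P:=Z-(W_1\oplus I)X.
$$
We have $\<X_2(u),X_2(u)-X_2(u+v)\>=\frac12\|X_2(u)-X_2(u+v)\|^2\le C\{v\}$. So for small $\e>0$, (\ref{gap}) gives
$$
\<P(u),X(u)\>\ge\delta/2,\qquad\<P(u),X(u)-X(u+v)\>\ge\delta\{v\}/4.
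$$
Consider the family of triples $(x_i,p_i,\phi_i)$ consisting of $(0,0,0)$ and all $(X(u),P(u),\delta/4)$, $u\in\R$. The curve $P$ is bounded and Lipschitz. Hence, for large $L$ and any two triples,
\begin{equation}\label{interp}
\phi_i-\phi_j-\<p_j,x_i-x_j\>\ge\|p_i-p_j\|^2/(2L).
\end{equation}
This is the smooth convex interpolation condition of \cite{THG} and \cite{AM}; we recall how it is used. Let
$$
\Phi(y):=\sup_j\Big(\phi_j+\<p_j,y-x_j\>+\frac{\|p_j\|^2}{2L}\Big),\quad F(x):=\min_y\Big(\Phi(y)+\frac L2\|x-y\|^2\Big).
$$
The Moreau envelope $F$ is convex and has $L$-Lipschitz derivative. By (\ref{interp}), at $y=x_i-p_i/L$ the supremum is attained for $j=i$. So $p_i\in\partial\Phi(y)$, which means that $F'(x_i)=p_i$.

Thus $W:=F'+(W_1\oplus I)$ belongs to $\V(\a)$, $W(0)=0$, and $W(X(u))=Z(u)$. Therefore $\<W(X(u)),X(u+v)\>=K(v)$, and $X$ is the required orbit.
\end{proof}

In this example with $N=0$ we have $\|V(G_i)\|_\D=\theta^2/\sigma_i$, whatever the later coefficients are. So Theorem \ref{T4.3} also applies to every rule that computes $c_m\in(0,1]$ from the numbers $\|V(G_i)\|_\D$, $i<m$.

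\section{Rate of convergence of the GGA($1,\C$)}

Slightly above the threshold $s_\a=1/2+\a/\pi$, the estimates of Sections 3 and 4 give the exact order of the worst-case error.

\begin{Theorem}\label{T5.1} Let $0<\a<\a^*$. There is $s'\in(s_\a,1)$ such that the following holds for $s\in(s_\a,s')$. If $V\in\V(\a)$ is $L$-Lipschitz and $f/M\in A_1(\D)$, $M\ge1$, then the GGA($1,\C_s$) satisfies
$$
\|G_m-f\|\le C(\a,s,L,M)\,m^{\frac12+\frac\a\pi-s}.
$$
Conversely, for each $m$ there are a field (\ref{lin}) and a dictionary containing $f/M(\a)$ for which
$$
\|G_m-f\|\ge c(\a)\,m^{\frac12+\frac\a\pi-s}.
$$
\end{Theorem}
\begin{proof} Take $\eta$ from (\ref{final}) and put $s':=(s_\a+\eta)/(1+\eta)$. Then $\delta:=(s-s_\a)/(1-s)$ lies in $(0,\eta)$. We have $m^{1-s}\le\sigma_m\le C(s,M)m^{1-s}$. So, for $u_{m-1}\le u<u_m$,
$$
r(u)\le c_m^{1-\ga}\sigma_m^{1+\ga}\le Cm^{2(s_\a-s)}\le Ce^{-2\delta u}.
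$$
Inequality (\ref{final}) with $\e=0$ gives $\|G_m-f\|\le C\sigma_m^{-\delta}\le Cm^{s_\a-s}$ when $u_m\ge u_0+R$. The other $m$ are bounded in terms of $\a,s,M$, and for them $\|G_m-f\|\le Me^R$.

For the lower bound, apply Lemma \ref{L4.1} with $m_0=m$ to the orbit from Theorem \ref{T4.1}. By (\ref{Delta}), $\Delta\ge m^{s_\a-s}$.
\end{proof}

\end{document}
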